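\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Algorithm}{Algorithm}
\newenvironment{Proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof.}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Sharp Storage Bounds for Multi-term Time Fractional Advection Diffusion Equations on Uniform Time Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, how many numbers a one-pass algorithm must store to reproduce the time-space finite element solution of a time fractional equation with $M$ spatial unknowns. The time mesh is uniform, the tolerance $\eps$ refers to the discrete $L^2(L^2)$ norm and to arbitrary loads, and arithmetic is not counted.
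Firstly, for every completely monotone memory kernel and an unbounded time horizon, the least number $S$ of states of a linear algorithm satisfies $(d_\eps-M)/2\le S\le(2+\pi/2)d_\eps$, where $d_\eps=\sum_i\sigma_i/(\sigma_i+\eps)$ and the $\sigma_i$ are the Hankel singular values. This holds for every relaxation system with $M$ inputs and outputs.
Secondly, when all temporal orders are at most $\bar\alpha<1$, we obtain a closed formula for the order of $M+S$, for every number of steps and every tolerance. Its constants depend only on $\bar\alpha$, even if the orders are distributed or vary measurably in space. For finitely many constant orders and coefficients, continuous nonlinear algorithms obey the same formula, with constants depending also on the smallest order.
Finally, we express the storage of a fixed multi-term equation through the condition number bound for one time step, and we find the worst case over all kernels.
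\end{abstract}

\begin{keyword}
Multi-term time fractional equations, time-space finite element, storage complexity, Hankel singular values, model reduction
\MSC[2020] 35R11\sep 65M60\sep 65Y20\sep 41A20\sep 93B11
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fractional derivatives model transport in which the whole past acts on the present \cite{metzler}. This feature is also what makes them expensive. A direct simulation with $M$ spatial unknowns and $N$ time steps keeps $MN$ numbers, whereas the heat equation needs $M$.

A representative family is that of the multi-term time fractional advection diffusion equations (MTFADEs)
\begin{equation}\label{pde}
\sum_{i=0}^p a_i\,{}_0^CD_t^{\alpha_i}u=K_1\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_2\frac{\partial^{2\gamma}u}{\partial|x|^{2\gamma}}+f\quad\text{in }\Omega\times(0,T].
\end{equation}
Here $\Omega$ is an interval, the boundary values vanish, $0<\alpha_p<\cdots<\alpha_0<1$, $0<\beta<1/2<\gamma<1$, and the coefficients are positive. Yue, Xu, Shu, Liu and Bu \cite{yue} discretized \eqref{pde} by a time-space finite element (FE) scheme with step sizes $\tau$ and $h$. They bounded the condition number of one step by a multiple of $1+\tau^{\alpha_0}h^{-2\gamma}$, and gave an algebraic multigrid solver for that step with $\mathcal O(M)$ storage. The right-hand side, however, involves all previous time levels. This leaves open how much storage the whole evolution requires.

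Many upper bounds are available. Sch\"adle, L\'opez-Fern\'andez and Lubich \cite{schadle} evaluate convolution quadratures with $\mathcal O(M\log N\log(1/\eps))$ storage. McLean \cite{mclean} clusters time intervals, and Jiang et al.\ \cite{jiang} use sums of exponentials, both with logarithmic overheads. Kernel compression has been extended to distributed orders by Beddrich and Wohlmuth \cite{beddrich} and to variable orders by Yuan and Zegeling \cite{yuan}. Li, Zhang and Zhang \cite{li} compress the computed history itself.

Lower bounds come from the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. Their decay is studied in \cite{beckermann}, and Song \cite{song} recently used them for lower bounds in forecasting scalar long-memory sequences. The classical theory \cite{glover} places the best error with $n$ states between $\sigma_{n+1}$ and $2\sum_{i>n}\sigma_i$. The ratio of these bounds can be arbitrarily large, and balanced truncation attains the upper one for symmetric scalar systems \cite{liu}. For scalar functions with derivative in the Hardy space $H^1$, Pekarskii \cite{pekarskii} proved that the best rational error is $\mathcal O(1/n)$. We know of no earlier matching bounds that are uniform in the kernel, the spatial operator, the step size and the tolerance.

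Our purpose is to provide such bounds on uniform time meshes. Let $S_N(\eps)$ be the least number of states with which a linear one-pass algorithm reproduces $N$ steps to tolerance $\eps$ in the discrete $L^2(L^2)$ operator norm (Definition \ref{def:alg}). For every completely monotone kernel, and more generally for every relaxation system, Theorem \ref{thm:main} gives
\[
\frac{d_\eps-M}{2}\le \sup_NS_N(\eps)\le\Big(2+\frac\pi2\Big)d_\eps,\qquad d_\eps=\sum_i\frac{\sigma_i}{\sigma_i+\eps}.
\]
Let $A$ be the discrete spatial operator and $\Phi$ the symbol of the temporal one, so that $\Phi(s)=\sum_ia_is^{\alpha_i}$ for \eqref{pde}. If all orders are at most $\bar\alpha<1$, Theorem \ref{thm:formula} gives
\[
M+S_N(\eps)\simeq M+\sum_{j=1}^M\int_{1/T}^{1/\tau}\min\Big\{sT,\ \log\Big(1+\frac{v_j(s)}{\eps}\Big)\Big\}\frac{ds}{s},
\]
where the $v_j(s)$ are the eigenvalues of $-s\frac{d}{ds}(\Phi(s)+A)^{-1}$. The constants depend only on $\bar\alpha$, and $\Phi$ need not commute with $A$.

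The lower bound rests on averaging the traces of the Hankel blocks of the error over all time levels. The upper bound rests on a quantile rule for matrix measures. Three known tools enter as well: determinantal column selection \cite{deshpande,derezinski}, the elementary step of the generalized Schur algorithm \cite{kailath}, and Newman's logarithmic integral \cite{newman}.

Section 2 identifies the scheme as a relaxation system and describes its measure. Section 3 proves the two estimates above. Section 4 treats nonlinear algorithms, the role of the condition number and the worst kernel, and Section 5 concludes.

We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Constants are absolute unless a dependence is stated. Hermitian matrices are compared as quadratic forms.

\section{The time-space FE scheme as a relaxation system}

We first fix the model of computation and then derive the properties of the scheme that will be used. The FE space is identified with $\mathbb R^M$ through an $L^2(\Omega)$-orthonormal basis. A \emph{matrix measure} always takes real symmetric positive semidefinite values.

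\subsection{Reminder on one-pass algorithms and relaxation systems}

Consider a causal convolution $W^k=\sum_{i=0}^{k-1}E_if^{k-i}$, $k\ge1$, with $E_i\in\mathbb R^{M\times M}$.

\begin{Definition}\label{def:alg} (Storage)
A linear one-pass algorithm with $n$ states is a recursion
\[
\xi^0=0\in\mathbb R^n,\qquad \xi^k=\mathcal A_k\xi^{k-1}+\mathcal B_kf^k,\qquad \widetilde W^k=\mathcal C_k\xi^{k-1}+\mathcal D_kf^k,
\]
whose real matrices may depend arbitrarily on $k$. We denote by $S_N(\eps)$ the least $n$ for which such an algorithm satisfies
\begin{equation}\label{tol}
\sum_{k=1}^N|\widetilde W^k-W^k|^2\le\eps^2\sum_{k=1}^N|f^k|^2\quad\text{for all }f^1,\dots,f^N,
\end{equation}
and we set $S_\infty(\eps)=\sup_NS_N(\eps)$.
\end{Definition}

Only numbers that depend on the load are counted. Precomputed coefficients and arithmetic are free. Together with the current solution vector, the storage is $M+S_N(\eps)$.

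States and errors are subadditive under sums of convolutions, and $E_0$ has no influence on $S_N$. We write the transfer function as
\[
G(z)=\sum_{k\ge0}E_k\zeta^k,\qquad z=\frac{1-\zeta}{1+\zeta}.
\]
The $\ell^2$ norm of the convolution is at most $\sup_{\re z>0}\|G(z)\|$. For $y>0$, the scalar filter
\begin{equation}\label{filter}
\frac{y}{z+y}=\frac{1-q}{2}+\sum_{k\ge1}\frac{1-q^2}{2}q^{k-1}\zeta^k,\qquad q=\frac{1-y}{1+y},
\end{equation}
needs one state.

\begin{Definition} (Relaxation system, cf.\ \cite{willems})
The convolution is a relaxation system if, for a constant matrix $G_\infty$ and a finite matrix measure $F$ on $(0,\infty)$,
\begin{equation}\label{relax}
G(z)=G_\infty+\int\frac{y}{z+y}\,dF(y).
\end{equation}
\end{Definition}

Put $e_y=\sqrt{1-q^2}\,(q^i)_{i\ge0}\in\ell^2$. By \eqref{filter}, the block Hankel matrix $\Gamma=(E_{i+j+1})_{i,j\ge0}$ of a relaxation system satisfies
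\begin{equation}\label{hankel}
\Gamma=\frac12\int e_ye_y^T\otimes dF(y),\qquad (e_y,e_{y'})=\frac{2\sqrt{yy'}}{y+y'}.
\end{equation}
Thus $\Gamma\ge0$ and $\tr\Gamma=\frac12\tr F(0,\infty)$. Its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ are the Hankel singular values. Let $\Gamma_L$ be its leading section of $L\times L$ blocks. By the min-max principle, $\sigma_i(\Gamma_L)$ increases to $\sigma_i(\Gamma)$ as $L\to\infty$. We define $d_\eps(\Gamma)=\sum_i\sigma_i/(\sigma_i+\eps)$. For every orthogonal projection $\Pi$ of rank at most $n$,
\begin{equation}\label{dtail}
d_\eps(\Gamma)\le n+\frac1\eps\sum_{i>n}\sigma_i\le n+\frac1\eps\tr(I-\Pi)\Gamma.
\end{equation}
We also use
\begin{equation}\label{VF}
V_F(y)=-yG'(y)=\int\frac{yy'}{(y+y')^2}\,dF(y').
\end{equation}

\begin{Lemma}\label{lem:stieltjes}
Let $A>0$ and $\Psi(z)=cz+\int_{(0,\infty)} z(z+y)^{-1}d\nu(y)$, where $c\ge0$, $\nu$ is a matrix measure, and $\Psi(1)$ is finite and positive definite. Then $G=(\Psi+A)^{-1}$ has the form \eqref{relax} with $G_\infty+F(0,\infty)=A^{-1}$. If $c>0$, then $G_\infty=0$.
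\end{Lemma}

\begin{Proof}
We have $\im\Psi(z)>0$ for $\im z>0$. Hence, for real $u$, the function $(G(z)u,u)$ is analytic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Such a function equals $a/z+b+\int(z+y)^{-1}d\rho(y)$ with unique $a,b\ge0$ and $\rho\ge0$ \cite[Chapter 7]{schilling}. Since $G(0+)=A^{-1}$, we have $a=0$, and $d\rho/y$ is finite. Polarization gives $F$. If $c>0$, then $G(z)\to0$ as $z\to+\infty$.
\end{Proof}

\subsection{Derivation and characterizations of the transfer function}

Let $A$ be any symmetric positive definite matrix, with eigenvalues $\lambda_1\le\cdots\le\lambda_M$. For \eqref{pde} it represents the two Riesz terms. A \emph{completely monotone kernel} and its symbol are
\[
\mathcal K(t)=\int e^{-s't}d\mu(s'),\qquad \Phi(s)=\int\frac{s}{s+s'}\,d\mu(s'),
\]
where $\mu$ is a matrix measure on $(0,\infty)$ and $\Phi(1)$ is finite and positive definite. The kernel is \emph{scalar} if $\mu$ is a scalar measure times $I$. It has \emph{orders at most $\bar\alpha<1$} if, for a finite matrix measure $Q$ on $(0,\bar\alpha]$,
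\begin{equation}\label{orders}
\Phi(s)=\int s^\alpha dQ(\alpha),\quad\text{that is,}\quad s\frac{d\mu}{ds}=\int\frac{\sin\pi\alpha}{\pi}s^\alpha dQ(\alpha).
\end{equation}
This class contains \eqref{pde} and distributed orders. It also contains measurable orders $\alpha_i(x)\in(0,\bar\alpha]$ with positive integrable coefficients $a_i(x)$, for which $(Q(J)u,v)=\sum_i\int_{\{\alpha_i(x)\in J\}}a_iuv\,dx$.

Let $\tau=T/N$. The scheme of \cite{yue} seeks a continuous $u$, linear on each time interval, such that
\begin{equation}\label{scheme}
\frac1\tau\int_{(k-1)\tau}^{k\tau}(\mathcal K*u'+Au)\,dt=f^k,\qquad k\ge1,
\end{equation}
where $f^k$ is the projected mean load. We take $u(0)=0$, since subtracting an initial value only changes the load. Write $U^k=u(k\tau)$. As outputs we take the interval means $W^k=(U^k+U^{k-1})/2$. The nodal values are treated in Remark \ref{rem:nodal}.

\begin{Lemma}\label{lem:symbol}
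The transfer function of \eqref{scheme} is $G=(\Psi+A)^{-1}$, where
\[
\Psi(z)=\int\psi(s'\tau,z)\,d\mu(s'),\quad
\psi(x,z)=\frac{2(x-2\theta)}{x^2}z+\frac{4\theta^2}{x^2}\frac{z}{z+\theta},\quad\theta=\tanh\frac x2.
\]
\end{Lemma}

\begin{Proof}
For the kernel $e^{-s't}$ and $x=s'\tau$, the memory term in \eqref{scheme} is $\sum_{l<k}g_l(U^{k-l}-U^{k-l-1})$, where $g_0=(x-1+e^{-x})/x^2$ and $g_l=e^{-(l-1)x}(1-e^{-x})^2/x^2$ for $l\ge1$. Summing the geometric series gives
\[
\sum_lg_l\zeta^l=\frac{x-2\theta}{x^2}+\frac{2\theta^2}{x^2(z+\theta)}.
\]
The generating functions satisfy $(1-\zeta)U=2zW$. Integration against $\mu$ completes the proof.
\end{Proof}

The measure $F$ of the scheme will be compared with the explicit matrix
\[
V(s)=(\Phi(s)+A)^{-1}\,s\Phi'(s)\,(\Phi(s)+A)^{-1},
\]
whose eigenvalues are $v_1(s)\ge\cdots\ge v_M(s)$. Lemma \ref{lem:stieltjes} applied to $\Phi$ shows that $V$ has a representation like \eqref{VF}. Consequently
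\begin{equation}\label{slow}
\varrho^{-1}V(s)\le V(\varrho s)\le\varrho V(s),\qquad\varrho\ge1.
\end{equation}

\begin{Theorem}\label{thm:measure}
For every completely monotone kernel, the scheme \eqref{scheme} is a relaxation system with $G_\infty=0$ and $F(0,\infty)=A^{-1}$. It has the following properties.
\begin{enumerate}
\item On $(1,\infty)$, $F$ consists of atoms whose ranks add up to at most $M$.
\item $V_F(y)\simeq V(y/\tau)$ for $0<y\le1$.
\item If the orders are at most $\bar\alpha<1$, then $dF(y)\ge c_0V(y/\tau)\,dy/y$ on $(0,1/2]$, where $c_0\in(0,1]$ depends only on $\bar\alpha$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Since $x>2\theta$, the linear term of $\Psi$ is positive definite, and Lemma \ref{lem:stieltjes} gives the first assertion.

On $(-\infty,-1)$ the matrix $\Psi+A$ is analytic and real symmetric, and $\Psi'>0$. Each of its ordered eigenvalues therefore vanishes at most once. Away from these zeros $F$ has no mass, by Stieltjes inversion. At a zero $-y$, the residue $yF(\{y\})$ has its range in the kernel of $\Psi(-y)+A$. This proves property 1.

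Next let $0<y\le1$, $s=y/\tau$, $D=s\Phi'(s)$ and $Z_0=\Phi(s)+A\ge D$. The matrices $\Phi(s)$ and $D$ are the $\mu$-integrals of $y/(x+y)$ and $xy/(x+y)^2$. For $x\le1$ we have $\theta\simeq x$, $x-2\theta\simeq x^3$ and $4\theta^2/x^2=1+\mathcal O(x^2)$. For $x\ge1$ we have $\theta\simeq1$ and $x-2\theta\simeq x$. In both cases
\[
y\,\partial_y\psi(x,y)\simeq\frac{xy}{(x+y)^2},\qquad\Big|\psi(x,y)-\frac y{x+y}\Big|\lesssim\frac{xy}{(x+y)^2}.
\]
Hence
\begin{equation}\label{close}
\Psi(y)\ge y\Psi'(y)\simeq D,\qquad\|D^{-1/2}(\Psi(y)-\Phi(s))D^{-1/2}\|\lesssim1.
\end{equation}
Suppose that $Z_1\gtrsim D$ is real symmetric, $Z_2$ is invertible, and $\|D^{-1/2}(Z_2-Z_1)D^{-1/2}\|\lesssim1$. The identity $Z_1^{-1}=Z_2^{-1}+Z_1^{-1}(Z_2-Z_1)Z_2^{-1}$ and the bound $\|D^{1/2}Z_1^{-1}D^{1/2}\|\lesssim1$ give
\begin{equation}\label{compare}
Z_1^{-1}DZ_1^{-1}\lesssim (Z_2^{-1})^*DZ_2^{-1}.
\end{equation}
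Apply this to $Z_0$ and $\Psi(y)+A$ in both orders. As $V_F(y)=G(y)\,y\Psi'(y)\,G(y)$, property 2 follows.

For property 3, let $y\le1/2$ and let constants depend on $\bar\alpha$. Fix a real vector $u$. Changing variables from $s'$ to $\theta$ gives
\[
(\Psi(z)u,u)=c_uz+\int_0^1\frac z{z+\theta}\,\omega(\theta)\frac{d\theta}\theta,\qquad
\omega=\frac{8\theta^3}{x^3(1-\theta^2)}\int\frac{\sin\pi\alpha}\pi\Big(\frac x\tau\Big)^\alpha d(Qu,u).
\]
On $[y/2,3y/2]$ we have $\omega\simeq(Du,u)$ and $|\theta\omega'|\lesssim(Du,u)$, because $\sin\pi\alpha\simeq\alpha$. By Plemelj's formula, this interval contributes $\mathcal O((Du,u))$ at $z=-y+i0$, with imaginary part $\pi\omega(y)$. It also contributes $\mathcal O((Du,u))$ at $z=y$. Outside it,
\[
\Big|\frac{-y}{\theta-y}-\frac y{\theta+y}\Big|\le\frac{10\,y\theta}{(y+\theta)^2}.
\]
So the remaining terms, including $c_uz$, differ between $z=-y$ and $z=y$ by at most $10(y\Psi'(y)u,u)$.

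In view of \eqref{close}, the complex symmetric matrix $Z=\Psi(-y+i0)+A$ thus satisfies $\im Z\gtrsim D$ and $\|D^{-1/2}(Z-Z_0)D^{-1/2}\|\lesssim1$. In particular it is invertible. Stieltjes inversion and \eqref{compare} show that the density of $F$ obeys
\[
\pi y\frac{dF}{dy}=-\im Z^{-1}=(Z^{-1})^*(\im Z)Z^{-1}\gtrsim Z_0^{-1}DZ_0^{-1}=V(s).
\]
\end{Proof}

\section{Storage estimation and an order-optimal algorithm}

Sections 3.1 and 3.2 concern an arbitrary relaxation system on $\mathbb R^M$. We return to the scheme in Section 3.3.

\subsection{A lower bound by traces}

\begin{Lemma}\label{lem:lower}
If $S_\infty(\eps)\le n$, then
\begin{equation}\label{lowinf}
\sum_{i>n}\sigma_i(\Gamma)\le\eps(n+M).
\end{equation}
If $N\ge2$ and $L=\lceil N/4\rceil$, then
\begin{equation}\label{lowfin}
d_\eps(\Gamma_L)\le5S_N(\eps)+4M.
\end{equation}
\end{Lemma}

\begin{Proof}
Take an algorithm with $n$ states that satisfies \eqref{tol}. Its error $f\mapsto W-\widetilde W$ is a block lower triangular matrix $X=(X_{ab})_{a,b=1}^N$ with $\|X\|\le\eps$. For $1\le m<N$ put $L_m=\min(m,N-m)$ and
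\[
X^{(m)}=(X_{m+1+i,\,m-j})_{0\le i,j<L_m}=\Gamma_{L_m}-R_m.
\]
The matrix $R_m$ maps loads up to step $m$ to computed outputs after step $m$. It factors through $\xi^m$, so its rank is at most $n$. If $\Pi$ projects onto its range, then
\[
\sum_{i>n}\sigma_i(\Gamma_{L_m})\le\tr(I-\Pi)\Gamma_{L_m}=\tr(I-\Pi)X^{(m)}\le\tr X^{(m)}+n\eps.
\]
Every block $X_{ab}$ with $a-b$ positive and odd lies on the diagonal of exactly one $X^{(m)}$. The blocks with $a<b$ vanish. Therefore
\[
\sum_m\tr X^{(m)}=\frac12\sum_{a,b}\tr X_{ab}-\frac12\sum_{a,b}(-1)^{a+b}\tr X_{ab}\le\eps NM,
\]
since each double sum consists of $M$ terms $(Xf,f)$ with $|f|^2=N$. We conclude that
\[
\sum_{m=1}^{N-1}\sum_{i>n}\sigma_i(\Gamma_{L_m})\le\eps N(n+M).
\]
Dividing by $N$ and letting $N\to\infty$ gives \eqref{lowinf}. For fixed $N\ge2$, at least $(N-1)/2$ indices have $L_m\ge L$. Thus $\sum_{i>n}\sigma_i(\Gamma_L)\le4\eps(n+M)$, and \eqref{dtail} gives \eqref{lowfin}.
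\end{Proof}

\subsection{A deflation algorithm and its analysis}

The first ingredient is a quantile rule whose cost depends on $F$ only through its total trace.

\begin{Lemma}\label{lem:quantile}
There is a time-invariant algorithm with error at most $\eps$ on every horizon and at most $\frac\pi2\eps^{-1}\tr\Gamma$ states. If $M=1$, the factor $\pi/2$ can be omitted.
\end{Lemma}

\begin{Proof}
Fix $\delta>0$. Suppose that nodes $y_1\le\cdots\le y_{i-1}$ and unit vectors $u_1,\dots,u_{i-1}$ have been chosen, and put $y_0=0$. Let $y_i$ be the least $y\ge y_{i-1}$ at which $F(0,y]-\delta\sum_{l<i}u_lu_l^T$ has an eigenvalue $\ge\delta$, and let $u_i$ be a corresponding unit eigenvector. The least $y$ exists by right continuity, unless there is no such $y$, in which case we stop.

Each subtraction preserves positive semidefiniteness. So the process ends after $m\le\delta^{-1}\tr F(0,\infty)=2\delta^{-1}\tr\Gamma$ steps, and
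\[
0\le Y(y):=F(0,y]-\delta\sum_{y_i\le y}u_iu_i^T\le\delta I\quad\text{for all }y>0.
\]
The system
\[
R(z)=G_\infty+Y(\infty)-\frac\delta2I+\delta\sum_{i=1}^m\frac{y_i}{z+y_i}u_iu_i^T
\]
has $m$ states. Integration by parts gives
\[
G(z)-R(z)=-\int_0^\infty\Big(Y(y)-\frac\delta2I\Big)\frac{z}{(z+y)^2}\,dy.
\]
For $\re z>0$ we have $|z+y|^2\ge|z|^2+y^2$, so the norm is at most $\pi\delta/4$. Take $\delta=4\eps/\pi$.

Now let $M=1$. The error is bounded and analytic, so it suffices to consider imaginary $z\ne0$. The curve $y\mapsto y/(z+y)$ is then a semicircle of diameter one. Its projection on any line has total variation one. Since $Y$ is real, $|G-R|\le\delta/2$, and we may take $\delta=2\eps$.
\end{Proof}

The second ingredient removes one direction from $\Gamma$ at the price of two states and no error.

\begin{Lemma}\label{lem:deflate}
Let $\Pi$ project onto the span of $n$ linearly independent vectors $\eta_i=e_{y_i}\otimes w_i$ with $w_i\in\mathbb R^M$. There is a rational matrix function $B$, real for $y>0$, such that for $y>0$ and $w\in\mathbb R^M$
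\begin{equation}\label{blaschke}
\|B(y)\|\le1,\quad\det B(y)=\prod_{i=1}^n\frac{y-y_i}{y+y_i},\quad|(I-\Pi)(e_y\otimes w)|=|B(y)w|.
\end{equation}
The relaxation system with measure $B\,dF\,B^T$ has a Hankel matrix of trace $\tr(I-\Pi)\Gamma$. Any algorithm for it yields one for $G$ with $2n$ more states and no larger error. Time invariance is preserved.
\end{Lemma}

\begin{Proof}
Put $u=w_1/|w_1|$, $P=uu^T$, $b(z)=2y_1/(z+y_1)$ and $B_1=I-bP$. Then $\|B_1(z)\|\le1$ for $\re z>0$, and $\det B_1=(z-y_1)/(z+y_1)$. By \eqref{hankel}, the components of $e_y\otimes w$ and $e_{y'}\otimes w'$ orthogonal to $\eta_1$ have inner product
\[
2\sqrt{yy'}\Big[\frac{(w,w')}{y+y'}-\frac{2y_1(u,w)(u,w')}{(y+y_1)(y'+y_1)}\Big]=\big(e_y\otimes B_1(y)w,\ e_{y'}\otimes B_1(y')w'\big).
\]
The projected family is thus isometric to a family of the original form. Repeat the construction with the linearly independent vectors $e_{y_i}\otimes B_1(y_i)w_i$, $i\ge2$. The product $B=B_n\cdots B_1$ satisfies \eqref{blaschke}, and the trace identity follows by integration.

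It remains to count the states of one such step. We may assume $G_\infty=0$. Let $G_1(z)=\int y(z+y)^{-1}B_1(y)\,dF\,B_1(y)$. We have
\[
B_1(z)B_1(y)=I-\frac{b(z)(z+y)}{y+y_1}P,\qquad b(z)(z+y)=2y_1+(y-y_1)b(z).
\]
Inserting these identities gives
\begin{align*}
G-B_1G_1B_1&=b\int\frac{y\,(P\,dF+dF\,P)}{y+y_1}-b\int\frac{y\,(2y_1+(y-y_1)b)}{(y+y_1)^2}P\,dF\,P\\
&=b\,(ug^T+gu^T)+c\,b^2P
\end{align*}
for a constant vector $g$ and a real number $c$.

Let $R_1$ be an algorithm for $G_1$. Given the input sequence $f$, compute $\varphi=b\,u^Tf$ and $v=R_1(f-u\varphi)$, and output
\[
v+g\varphi+u\,b\,(g^Tf+c\varphi-u^Tv).
\]
The scalar filter $b$ is used twice, which costs two states. The result is the operator $B_1R_1B_1+G-B_1G_1B_1$. Its error is $B_1(G_1-R_1)B_1$, and $B_1$ is a causal contraction.
\end{Proof}

The third ingredient selects the directions. It is the determinantal sampling identity of \cite{deshpande,derezinski}, written for a measure.

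\begin{Lemma}\label{lem:select}
For any $c_1,c_2>0$ there are $n\ge0$ and vectors as in Lemma \ref{lem:deflate} such that
\[
c_1n+c_2\,\eps^{-1}\tr(I-\Pi)\Gamma\le(c_1+c_2)\,d_\eps(\Gamma).
\]
\end{Lemma}

\begin{Proof}
Split the density of $F$ with respect to $\tr F$ into rank-one terms, using the columns of its square root. Then $\Gamma=\int\eta\eta^Td\nu(\eta)$ for a measure $\nu$ on vectors $\eta=e_y\otimes w$. Let $\Delta_n$ be the Gram determinant of $\eta_1,\dots,\eta_n$, and let $\mathsf s_n$ be the $n$-th elementary symmetric function of the $\sigma_i$. The Cauchy--Binet formula and the relation $\Delta_{n+1}=\Delta_n|(I-\Pi)\eta_{n+1}|^2$ give
\[
\int\Delta_n\,d\nu^n=n!\,\mathsf s_n,\qquad\int\Delta_n\,\tr(I-\Pi)\Gamma\,d\nu^n=(n+1)!\,\mathsf s_{n+1}.
\]
Draw a finite tuple from the probability measure
\begin{equation}\label{dpp}
\frac{\eps^{-n}\Delta_n\,d\nu^n}{n!\,\mathcal Z},\quad n\ge0,\qquad\mathcal Z=\sum_n\eps^{-n}\mathsf s_n=\prod_i\Big(1+\frac{\sigma_i}\eps\Big).
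\end{equation}
It is linearly independent almost surely. Both $n$ and $\eps^{-1}\tr(I-\Pi)\Gamma$ have expectation $\mathcal Z^{-1}\sum_nn\eps^{-n}\mathsf s_n$. Logarithmic differentiation of the product shows that this equals $d_\eps(\Gamma)$. Some tuple does at least as well as the average.
\end{Proof}

\begin{Algorithm}\label{alg}
Compression of a relaxation system to tolerance $\eps$.
\begin{description}
\item[Step 1.] Select $\eta_1,\dots,\eta_n$ by Lemma \ref{lem:select} with $c_1=2$ and $c_2=\pi/2$.
\item[Step 2.] Form $B$ and the deflated measure $B\,dF\,B^T$.
\item[Step 3.] Approximate the deflated system by Lemma \ref{lem:quantile}.
\item[Step 4.] Undo the deflations by the $2n$ filters of Lemma \ref{lem:deflate}.
\end{description}
\end{Algorithm}

\begin{Theorem}\label{thm:main}
For every relaxation system on $\mathbb R^M$ and every $\eps>0$,
\[
\frac{d_\eps(\Gamma)-M}2\le S_\infty(\eps)\le\Big(2+\frac\pi2\Big)d_\eps(\Gamma).
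\]
The upper bound is achieved by a time-invariant algorithm. In particular, $M+S_\infty(\eps)\simeq M+d_\eps(\Gamma)$ for the scheme \eqref{scheme} with any completely monotone kernel.
\end{Theorem}

\begin{Proof}
With $n=S_\infty(\eps)$, \eqref{dtail} and \eqref{lowinf} give $d_\eps\le2n+M$. Algorithm \ref{alg} has error at most $\eps$. It uses at most $2n+\frac\pi2\eps^{-1}\tr(I-\Pi)\Gamma\le(2+\frac\pi2)d_\eps$ states, where $n$ is now the number of selected vectors.
\end{Proof}

\begin{Remark}
Let $n\ge1$. By \eqref{lowinf}, $n$ states cannot give an error below $(n+M)^{-1}\sum_{i>n}\sigma_i$ on all horizons. By \eqref{dtail} and Theorem \ref{thm:main}, $8n$ states give an error of at most $n^{-1}\sum_{i>n}\sigma_i$. For $n\ge M$, the decisive quantity is therefore the classical tail sum \cite{glover} divided by $n$.
\end{Remark}

\subsection{A closed formula on a finite horizon}

The next lemma estimates $d_\eps$ directly from the measure.

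\begin{Lemma}\label{lem:logdet}
Let $\Gamma$ belong to a relaxation system with measure $F$.
\begin{enumerate}
\item If $dF=H(y)\,dy/y$, then $\int\log\det(I+H/\eps)\,dy/y\le(\pi^2+2)\,d_\eps(\Gamma)$.
\item If $F$ is carried by finitely many disjoint intervals $J_l$ with endpoint ratios in $(1,e]$, then $d_\eps(\Gamma)\lesssim\sum_l\log\det(I+F(J_l)/\eps)$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Use Lemma \ref{lem:select} with $c_1=\pi^2$ and $c_2=2$, and take $B$ from Lemma \ref{lem:deflate}. Since $BB^T\le I$,
\[
\log\det(I+H/\eps)+\log(\det B)^2=\log\det(BB^T+BHB^T/\eps)\le\eps^{-1}\tr BHB^T.
\]
Integrate against $dy/y$ and use $\int_0^\infty\log\big|\frac{y+y_i}{y-y_i}\big|\frac{dy}y=\frac{\pi^2}2$, as in \cite{newman}. The resulting bound is $\pi^2n+2\eps^{-1}\tr(I-\Pi)\Gamma$, which proves part 1.

For part 2, let $F(J_l)$ have orthonormal eigenvectors $u_j$ and eigenvalues $\eps r_j$. Put $n_j=\lfloor\log(1+r_j)\rfloor$, and select the vectors $e_{y'}\otimes u_j$ for $n_j$ distinct points $y'\in J_l$. By \eqref{blaschke} with $M=1$, the squared distance of $e_y$, $y\in J_l$, from the span of these $e_{y'}$ is at most $\tanh(1/2)^{2n_j}\le e^{-n_j}$. Let $\Pi$ project onto the span of the vectors selected for all $l$. The interval $J_l$ contributes to the right side of \eqref{dtail} at most
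\[
\sum_j(n_j+r_je^{-n_j})\le(1+e)\sum_j\log(1+r_j).
\]
\end{Proof}

For the scheme \eqref{scheme} define
\[
\chi_j(s)=\min\Big\{sT,\ \log\Big(1+\frac{v_j(s)}\eps\Big)\Big\},\quad
\mathcal I_j(\eps)=\int_{1/T}^{1/\tau}\chi_j(s)\frac{ds}s,\quad\mathcal I=\sum_{j=1}^M\mathcal I_j.
\]
By \eqref{slow} and concavity of the logarithm,
\begin{equation}\label{chislow}
\varrho^{-1}\chi_j(s)\le\chi_j(\varrho s)\le\varrho\chi_j(s),\qquad\varrho\ge1.
\end{equation}

\begin{Theorem}\label{thm:formula}
Let the orders be at most $\bar\alpha<1$. For all $A>0$, $T>0$, $N\ge1$ and $\eps>0$, the scheme \eqref{scheme} satisfies
\[
M+S_N(\eps)\simeq M+\mathcal I(\eps),
\]
with constants depending only on $\bar\alpha$. The upper bound holds with an absolute constant for every completely monotone kernel.
\end{Theorem}

\begin{Proof}
We start with the lower bound. Let $N\ge4$ and $L=\lceil N/4\rceil$. On $[1/N,1/2]$ put
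\[
H(y)=c_0\min\{V(y/\tau),\ \eps e^{yN/2}\},
\]
where the minimum is applied to the eigenvalues, and put $H=0$ elsewhere. Let $\Gamma'$ belong to the measure $H\,dy/y$. Property 3 of Theorem \ref{thm:measure} gives $\Gamma'_L\le\Gamma_L$. Since $0\le q\le e^{-2y}$ on the support,
\[
\tr\Gamma'-\tr\Gamma'_L=\frac12\int q^{2L}\tr H\,\frac{dy}y\le\frac{\eps M}2\int_{1/N}^\infty e^{-yN/2}\frac{dy}y\le\eps M.
\]
The function $\sigma/(\sigma+\eps)$ is increasing and has Lipschitz constant $1/\eps$. Hence $d_\eps(\Gamma')\le d_\eps(\Gamma_L)+M$.

Moreover, $\log\det(I+H(y)/\eps)\ge\frac{c_0}2\sum_j\chi_j(y/\tau)$ on $[1/N,1/2]$. By \eqref{chislow}, the omitted range $1/2\le y\le1$ is controlled by the range $1/4\le y\le1/2$. Part 1 of Lemma \ref{lem:logdet} and \eqref{lowfin} now yield
\begin{equation}\label{chain}
M+\mathcal I(\eps)\lesssim M+d_\eps(\Gamma_L)\lesssim M+S_N(\eps).
\end{equation}
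As $\mathcal I\le M(N-1)$, this chain also holds for $N=2,3$. The case $N=1$ is trivial.

We turn to the upper bound. The part of $F$ on $(1,\infty)$ is reproduced exactly with at most $M$ states. For $l\ge0$ let $y_l=\min(1,e^l/N)$ and $J_l=(y_l,y_{l+1}]$. Let $P_l$ be the spectral projection of $V(1/T)$ for the eigenvalues at most $\eps\exp(e^l)$, and let $P_{-1}=0$. On $(0,1]$, telescoping gives
\begin{equation}\label{split}
dF=\sum_{l\ge0}\mathbf 1_{J_l}P_l\,dF\,P_l+\sum_{l\ge0}\mathbf 1_{(0,y_l]}\big(P_l\,dF\,P_l-P_{l-1}\,dF\,P_{l-1}\big).
\end{equation}
Both sums have finitely many nonzero terms. We approximate each sum with error $\eps/2$.

The first sum defines a relaxation system. If $J_l$ is nonempty, then \eqref{VF}, Theorem \ref{thm:measure} and \eqref{slow} give
\[
F(J_l)\lesssim V(e^l/T)\le e^lV(1/T).
\]
So the $j$-th largest eigenvalue of $P_lF(J_l)P_l$ is $\lesssim\min\{v_j(e^l/T),\ \eps e^l\exp(e^l)\}$. By Theorem \ref{thm:main}, part 2 of Lemma \ref{lem:logdet} and \eqref{chislow}, the number of states needed is
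\[
\lesssim\sum_j\sum_{l:\,e^l<N}\chi_j(e^l/T)\lesssim M+\mathcal I(\eps).
\]

For $k\ge1$, the $l$-th term of the second sum has the convolution coefficients
\[
\Lambda_lX_kP_l+P_{l-1}X_k\Lambda_l,\qquad\Lambda_l=P_l-P_{l-1},\quad X_k=\int_{(0,y_l]}\frac{1-q^2}2q^{k-1}dF.
\]
Replace $q^{k-1}$ by $\sum_{i<n_l}\binom{k-1}i(q-1)^i$, where $n_l=\min(N,\lceil Ce^l\rceil)$ and $C$ is a large absolute constant. The sequence $\binom{k-1}i$ has generating function $(\zeta/(1-\zeta))^{i+1}$. Thus each of the two summands is computed by a chain of $n_l$ running sums with values in the range of $\Lambda_l$. This costs $2n_l\operatorname{rank}\Lambda_l$ states.

If $n_l=N$, the replacement is exact for $k\le N$. Otherwise use $0\le1-q\le\min(1,2y)$ and $(1-q^2)/2\le2y$. Taylor's formula bounds the change of the scalar integrand by
\[
2y\frac{(2yN)^{n_l}}{n_l!}\le\frac{(2e^l)^{n_l+1}}{N\,n_l!}\,\frac y{y_l}.
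\]
Also $\int_{(0,y_l]}(y/y_l)\,dF\le4V_F(y_l)\lesssim e^lV(1/T)$. After compression by $P_l$ or $P_{l-1}$, the norms of the coefficient errors for $k\le N$ therefore add up to at most a constant times
\[
\eps\,e^l\exp(e^l)\frac{(2e^l)^{n_l+1}}{n_l!}.
\]
Since $n!\ge(n/e)^n$, a suitable $C$ makes this total at most $2^{-l-2}\eps$ for all $l$. The errors then sum to at most $\eps/2$.

Finally we count these states. Suppose that the $j$-th eigenvector of $V(1/T)$ lies in the range of $\Lambda_l$ with $l\ge1$. For $1\le sT\le e^{l-1}$, \eqref{slow} gives
\[
\log(1+v_j(s)/\eps)\ge e^{l-1}-\log(sT)\ge sT/2.
\]
Hence $\mathcal I_j\ge\frac12(\min(e^{l-1},N)-1)$, and $n_l\lesssim1+\mathcal I_j$. For $l=0$ the last bound is obvious. Thus $\sum_ln_l\operatorname{rank}\Lambda_l\lesssim M+\mathcal I(\eps)$.
\end{Proof}

\begin{Remark}\label{rem:nodal}
Theorem \ref{thm:formula} also holds when the outputs are the nodal values $U^k$. Their transfer function is $(1+z)G(z)$, which has the form \eqref{relax} with the signed measure $(1-y)\,dF$. Removing the atoms in $(1,\infty)$ changes $S_N$ by at most $M$. What remains is a matrix measure that is at most $F$ on $(0,1]$ and at least $F/2$ on $(0,1/2]$. These comparisons preserve every bound on the measure used in the proof.
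\end{Remark}

\section{Consequences for MTFADEs}

In Sections 4.1 and 4.2 the symbol is $\Phi(s)=\sum_{i=0}^pa_is^{\alpha_i}$, with constant orders and coefficients as in \eqref{pde}. Then
\[
v_j(s)=\frac{s\Phi'(s)}{(\lambda_j+\Phi(s))^2},\qquad\alpha_p\Phi\le s\Phi'\le\Phi.
\]

\subsection{Nonlinear algorithms}

\begin{Lemma}\label{lem:scale}
For $0<\delta\le1$ we have $\mathcal I_j(\delta\eps)\lesssim\log^2(e/\delta)\,(1+\mathcal I_j(\eps))$, with a constant depending only on $\alpha_p$.
\end{Lemma}

\begin{Proof}
Where $v_j\ge\eps$, we have $\chi_j\ge\log2$, and the integrand grows by at most $\log(1/\delta)$. Elsewhere put $r=\eps^{-1}\min(\Phi/\lambda_j^2,1/\Phi)$. Then $\alpha_pr/4\le v_j/\eps\le r$, so $r<4/\alpha_p$. The function $r$ has two monotone branches, and $ds/s\le|dr|/(\alpha_pr)$ on each. This part of the integral is thus at most
\[
\frac2{\alpha_p}\int_0^{4/\alpha_p}\log\Big(1+\frac r\delta\Big)\frac{dr}r\lesssim\log^2(e/\delta).
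\]
\end{Proof}

Define $S_N^{\rm c}(\eps)$ as in Definition \ref{def:alg}, but allow $\xi^k$ to be any continuous function, and $\widetilde W^k$ any function, of $(\xi^{k-1},f^k)$.

\begin{Theorem}\label{thm:nonlinear}
For a multi-term symbol with constant orders and coefficients, $M+S^{\rm c}_N(\eps)\simeq M+\mathcal I(\eps)$. The constants depend only on $\alpha_0$ and $\alpha_p$.
\end{Theorem}

\begin{Proof}
Only the lower bound for $N\ge2$ needs proof. Let $n=S_N^{\rm c}(\eps)$ and $L=\lceil N/4\rceil$, so that $2L\le N$. Suppose that $\sigma_{n+1}(\Gamma_L)>\eps$. Consider the loads $f=(f^L,\dots,f^1)$ in the unit sphere of the span of the leading $n+1$ eigenvectors. By the Borsuk--Ulam theorem, two loads $\pm f$ produce the same $\xi^L\in\mathbb R^n$. Continue both by zero. The next $L$ computed outputs coincide, while the exact ones are $\pm\Gamma_Lf$ with $|\Gamma_Lf|>\eps$. This contradicts \eqref{tol}.

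Hence $\sigma_{n+1}(\Gamma_L)\le\eps$, which implies $d_{\eps/\delta}(\Gamma_L)\le n+2\delta d_\eps(\Gamma_L)$. By \eqref{chain} and Theorem \ref{thm:formula}, $M+d_{\eps'}(\Gamma_L)\simeq M+\mathcal I(\eps')$ for every $\eps'>0$. Lemma \ref{lem:scale} now gives
\[
M+\mathcal I(\eps)\lesssim\log^2(e/\delta)\big(M+\mathcal I(\eps/\delta)\big)\lesssim\log^2(e/\delta)\big(M+n+\delta(M+\mathcal I(\eps))\big).
\]
For a small fixed $\delta$, the last term is absorbed into the left side.
\end{Proof}

\subsection{Storage and the condition number}

For an operator of order $2\gamma$ in $d$ dimensions, the natural spectral hypothesis is
\begin{equation}\label{spectrum}
\lambda_j\simeq j^{2\gamma/d},\qquad1\le j\le M.
\end{equation}
It holds with $d=1$ for linear elements on a uniform mesh for \eqref{pde}, with constants depending on the equation. Indeed, the energy norm is equivalent to the $H_0^\gamma(\Omega)$ norm \cite{ervin}. The min-max principle gives the lower bound from approximation by piecewise constants. It gives the upper bound from the inverse inequality on a submesh with $j$ interior nodes and cells of length $\gtrsim1/j$.

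\begin{Corollary}\label{cor:kappa}
Fix the multi-term symbol and $T$, and assume \eqref{spectrum}. Put
\[
\kappa=1+\tau^{\alpha_0}\lambda_M,\qquad\ell=\log\Big(1+\frac1{\eps\lambda_M\kappa}\Big).
\]
Then, with constants independent of $M$, $N$ and $\eps$,
\[
M+S_N(\eps)\simeq M+S^{\rm c}_N(\eps)\simeq M\Big(1+\min\Big\{\ell^2,\ \ell\log\Big(2+\frac N\ell\Big),\ N\Big\}\Big).
\]
\end{Corollary}

\begin{Proof}
We have $v_M\le v_j\le(\lambda_M/\lambda_j)^2v_M$ and $\sum_j\log^2(eM/j)\lesssim M$. By Lemma \ref{lem:scale}, $M+\mathcal I\simeq M(1+\mathcal I_M)$.

For $s\ge1/T$ we have $\Phi\simeq s\Phi'\simeq s^{\alpha_0}$. Let $s_*$ be the point of $[1/T,1/\tau]$ nearest to $\lambda_M^{1/\alpha_0}$. On that interval $v_M(s)\simeq(\lambda_M\kappa)^{-1}e^{-\alpha_0|\log(s/s_*)|}$. With $r_*=s_*T\in[1,N]$, it follows that
\[
\mathcal I_M\simeq\int_1^N\min\Big\{r,\ \log\big(1+(e^\ell-1)e^{-\alpha_0|\log(r/r_*)|}\big)\Big\}\frac{dr}r.
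\]
Keeping only the first entry of the minimum bounds the integral by $N$. Keeping only the second gives $\mathcal O(1+\ell^2)$. Replacing the second by $\ell$ gives $\mathcal O(\ell\log(2+N/\ell))$.

Conversely, let $2\le\ell\le N$. The minimum is at least $\ell/2$ when $r\in[\ell/2,N]$ and $|\log(r/r_*)|\le\ell/2$. This set has logarithmic length at least $\min\{\ell/4,\log(2N/\ell)\}$, which gives the lower bound. The case $\ell>N$ follows by monotonicity in $\ell$, and the cases $\ell<2$ and $N=1$ are trivial. Theorems \ref{thm:formula} and \ref{thm:nonlinear} complete the proof.
\end{Proof}

For \eqref{pde}, $\kappa\simeq1+\tau^{\alpha_0}h^{-2\gamma}$ is the condition number bound of \cite{yue}. A larger $\kappa$ makes a step harder to solve, but it decreases $\ell$ and hence the history that must be kept. As $N\to\infty$, storage $\mathcal O(M)$ is possible exactly when $\eps\gtrsim h^{2\gamma}/\kappa$.

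\begin{Example}
Consider \eqref{pde} with $\tau\simeq h$ and tolerance $\eps=h^2$, the order observed for smooth solutions in \cite{yue}. Then $\ell\simeq\log(1+h^{4\gamma-\alpha_0-2})$. The least storage that meets this tolerance for all loads has order $M$ if $4\gamma\ge2+\alpha_0$, and order $M\log^2M$ if $4\gamma<2+\alpha_0$.
\end{Example}

\subsection{The worst kernel}

The constants of Corollary \ref{cor:kappa} depend on the equation and on $T$. We finally ask what can be guaranteed for all kernels and all horizons at once.

\begin{Theorem}\label{thm:worst}
Fix $A$, $\tau$ and $\eps$, and put $x_j=1/(2\eps\lambda_j)$. Then
\[
\sum_j(x_j-1)_+\le\sup S_\infty(\eps)\le\sum_j\lfloor x_j\rfloor,
\]
where the supremum runs over all scalar completely monotone kernels. The lower bound is already reached with a single Caputo term. Every completely monotone kernel, scalar or not, satisfies $S_\infty(\eps)\le\frac\pi2\sum_jx_j$.
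\end{Theorem}

\begin{Proof}
We have $\tr\Gamma=\frac12\tr A^{-1}$. For a scalar kernel the system splits into scalar modes of masses $1/\lambda_j$. Both upper bounds thus follow from Lemma \ref{lem:quantile}.

Take $\Phi(s)=\alpha^{-1}s^\alpha$ with $\alpha\to0$, and consider the $j$-th mode. For $y\le1$, Theorem \ref{thm:measure} gives $V_F(y)\lesssim\alpha/\lambda_j$. For $y\ge1$ we have $V_F(y)\le G(1)\le1/\Psi(1)$, which tends to zero by \eqref{close}. By \eqref{hankel}, the squared Hilbert--Schmidt norm of the Hankel matrix of this mode is $\int V_F\,dF$. Hence $\|\Gamma\|\to0$.

Restrict inputs and outputs to the $m$ modes with $x_j>1$, and let $n=S_\infty(\eps)$. Inequality \eqref{lowinf} for the restricted system gives
\[
\eps\sum_{j\le m}x_j-n\|\Gamma\|\le\eps(n+m).
\]
Since $n$ is a bounded integer, $n\ge\sum_{j\le m}(x_j-1)$ for all small $\alpha$.
\end{Proof}

\begin{Example}
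Assume \eqref{spectrum} and take $\eps\simeq1/\lambda_M$. Over scalar kernels, and equally over all kernels, Theorem \ref{thm:worst} gives
\[
M+\sup S_\infty(\eps)\simeq\sum_{j=1}^M\Big(\frac Mj\Big)^{2\gamma/d}\simeq
\begin{cases}M,&d>2\gamma,\\ M\log(2M),&d=2\gamma,\\ M^{2\gamma/d},&d<2\gamma.\end{cases}
\]
For a second-order operator in three dimensions, a bounded number of solution vectors therefore suffices at this tolerance for every kernel and every horizon. For \eqref{pde}, where $d=1<2\gamma$, linear algorithms admit no such bound uniformly in the temporal orders, their coefficients and the horizon.
\end{Example}

\section{Conclusion}

On an unbounded horizon, the storage that linear algorithms need for a relaxation system has order $M+\sum_i\sigma_i/(\sigma_i+\eps)$, and a time-invariant algorithm attains it. For the time-space FE scheme with orders at most $\bar\alpha<1$, the storage on every finite horizon is given by one integral over the frequencies between $1/T$ and $1/\tau$. For constant multi-term symbols, continuous nonlinear algorithms do no better. These results concern uniform time meshes and worst-case errors in the discrete $L^2(L^2)$ norm. They do not bound the arithmetic, since Algorithm \ref{alg} may use dense coefficients. Nonuniform time meshes, and the same storage combined with optimal work at every tolerance, are not treated here.

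\begin{thebibliography}{99}

\bibitem{metzler}
R. Metzler and J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach, Phys. Rep. 339 (2000), pp. 1--77.

\bibitem{yue}
X. Yue, Y. Xu, S. Shu, M. Liu and W. Bu, Time-space finite element adaptive AMG for multi-term time fractional advection diffusion equations, arXiv preprint (August 2017).

\bibitem{schadle}
A. Sch\"adle, M. L\'opez-Fern\'andez and C. Lubich, Fast and oblivious convolution quadrature, SIAM J. Sci. Comput. 28 (2006), pp. 421--438.

\bibitem{mclean}
W. McLean, Fast summation by interval clustering for an evolution equation with memory, SIAM J. Sci. Comput. 34 (2012), pp. A3039--A3056.

\bibitem{jiang}
S. Jiang, J. Zhang, Q. Zhang and Z. Zhang, Fast evaluation of the Caputo fractional derivative and its applications to fractional diffusion equations, Commun. Comput. Phys. 21 (2017), pp. 650--678.

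\bibitem{beddrich}
J. Beddrich and B. Wohlmuth, A kernel compression method for distributed-order fractional partial differential equations, arXiv:2508.13631.

\bibitem{yuan}
P. Yuan and P. Zegeling, Convolution quadrature with adaptive history compression for variable-order fractional reaction--diffusion equations, arXiv:2610.27262.

\bibitem{li}
J. Li, Y. Zhang and Y. Zhang, An efficient and memory free algorithm for subdiffusion equation using incremental singular value decomposition, arXiv:2211.07620.

\bibitem{beckermann}
B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017), pp. 1227--1248.

\bibitem{song}
Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.

\bibitem{glover}
K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Int. J. Control 39 (1984), pp. 1115--1193.

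\bibitem{liu}
W. Q. Liu, V. Sreeram and K. L. Teo, Model reduction for state-space symmetric systems, Systems Control Lett. 34 (1998), pp. 209--215.

\bibitem{pekarskii}
A. A. Pekarskii, Tchebycheff rational approximation in the disk, on the circle, and on a closed interval, Math. USSR-Sb. 61 (1988), pp. 87--102.

\bibitem{deshpande}
A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006), pp. 225--247.

\bibitem{derezinski}
M. Derezi\'nski, R. Khanna and M. W. Mahoney, Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method, Adv. Neural Inf. Process. Syst. 33 (2020).

\bibitem{kailath}
T. Kailath and A. H. Sayed, Displacement structure: theory and applications, SIAM Rev. 37 (1995), pp. 297--386.

\bibitem{newman}
D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964), pp. 11--14.

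\bibitem{willems}
J. C. Willems, Dissipative dynamical systems, Part II: linear systems with quadratic supply rates, Arch. Ration. Mech. Anal. 45 (1972), pp. 352--393.

\bibitem{schilling}
R. L. Schilling, R. Song and Z. Vondra\v{c}ek, Bernstein functions: theory and applications, 2nd ed., De Gruyter (2012).

\bibitem{ervin}
V. J. Ervin and J. P. Roop, Variational formulation for the stationary fractional advection dispersion equation, Numer. Methods Partial Differ. Equ. 22 (2006), pp. 558--576.

\end{thebibliography}
\end{document}
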